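\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\hH}{\widehat H}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hp}{\widehat p}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\tr}{Tr}
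\DeclareMathOperator{\dv}{div}

\title{Kernel Stein goodness-of-fit tests with a number of parameters proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Niu showed that a composite kernel Stein test can be calibrated from one model fit, with no samples from the model, when the number $k$ of parameters is fixed. We give a test for intractable exponential families that also avoids refitting and sampling, and whose size converges to the nominal level when $k$ is as large as a constant multiple of the sample size $n$. No sparsity is assumed. The statistic applies the Stein operator of the whole sample to vector fields that preserve the sufficient statistic, which removes the unknown parameter exactly. We prove a finite-sample bound on its level error with no explicit dependence on $k$ or on the data dimension. The test detects alternatives at nearly the parametric rate in the proportional regime, and in fixed models it has the same local power as the test of Huang and Niu with score matching. We also show that a new test is needed: in a family of interaction models where ours is valid for $k\le cn$, their influence-adjusted bootstrap rejects a true null with probability tending to one whenever $\sqrt n\ll k\ll n/\log n$.
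\end{abstract}

{\small\noindent\textbf{Keywords:} Goodness-of-fit test, Intractable model, Kernel method, Many nuisance parameters, Stein's method.}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with unknown density $q$. Given a model $\{p_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^k$, we wish to test
\[
H_0:q\in\{p_\theta:\theta\in\Theta\}\qquad\text{versus}\qquad H_1:q\notin\{p_\theta:\theta\in\Theta\}.
\]
When the normalizing constant of $p_\theta$ is unavailable, the kernelized Stein discrepancy (KSD) of \citet{liu2016} and \citet{chw2016} is a natural statistic, since it uses only the score $\nabla_x\log p_\theta$.

\citet[Theorems 2 and 3, Corollary 1]{huang2025} prove that the KSD at an asymptotically linear estimate of $\theta$ can be calibrated by an \emph{influence-adjusted} (IA) wild bootstrap, which neither refits the model nor samples from it. Their theorem concerns a fixed model. They ask how estimation error affects the test in high dimensions and what should be done about it. The question arises in their own data analysis, where up to 190 parameters are fitted to 240 observations. We answer it for exponential families.

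\subsection{A pitfall of many parameters and a solution through sufficiency}

\paragraph{The $\sqrt n$ barrier.} An influence function accounts for the first-order effect of estimating $\theta$. The second-order effect on an empirical Stein moment can have size $k/n$, while the sampling noise has size $n^{-1/2}$. Section~\ref{sec:example} shows that this bias can drive the size of the IA test to one once $k\gg\sqrt n$. When $k$ is proportional to $n$, the estimation error does not even tend to zero, so an expansion in that error is of little use.

\paragraph{Solution with tangential vector fields.} We regard the sample as one point of $\R^{nd}$ and apply the Stein operator of the joint density. If the test field is tangent to the level sets of the sufficient statistic, the result does not involve $\theta$. Differentiating it along the same fields gives a covariance estimate that is also free of $\theta$. Validity then follows from integration by parts. We never need the parameter estimate or the covariance estimate to converge.

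\subsection{Contributions}

We call the resulting procedure the \emph{tangential KSD} (TKSD) test.
\begin{enumerate}
\item \textbf{Validity with proportionally many parameters.} Theorem~\ref{thm:finite} bounds the level error in finite samples, uniformly in $k$, $d$ and $\theta$, on an event determined by the data. Under fourth-moment conditions, Theorem~\ref{thm:valid} gives asymptotically exact size for $k\le cn$. A fixed number of further parameters may enter the score nonlinearly, and these need only a pilot estimate (Corollary~\ref{cor:nonlinear}).
\item \textbf{Power.} In the same regime the test detects alternatives at nearly the rate $n^{-1/2}$ (Theorem~\ref{thm:power}). The null approximation that \citet{huang2025} derive for fixed $k$ holds for the TKSD statistic up to $k\log k=o(n)$, and no local power is lost in fixed models (Theorem~\ref{thm:oracle}).
\item \textbf{Separation from the IA bootstrap.} Theorem~\ref{thm:torus} gives models in which the TKSD test is valid for $k\le cn$, while the size of the IA test tends to one for $\sqrt n\ll k\ll n/\log n$.
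\end{enumerate}

\subsection{Related work}

\paragraph{Kernel tests for composite null hypotheses.} The closest results are those of \citet{huang2025} and \citet{brueck2025}, which follow the proposal of \citet{key2025}. All three keep $k$ fixed. Projecting test functions away from the nuisance directions is due, in the kernel setting, to \citet{esc2024}, and \citet{huang2025} sketch a Stein version in an appendix. \citet{esc2026} allows high-dimensional nuisances in kernel tests of conditional moment restrictions, provided products of estimation errors are $o_p(n^{-1/2})$. For errors of order $\sqrt{k/n}$ this again means $k=o(\sqrt n)$. We know of no earlier validity result beyond that range for a composite KSD test that does not simulate data.

\paragraph{Many nuisance parameters.} \citet{cjm2019} identified a bias of order $k/n$ in two-step estimators and removed it by the jackknife for $k=O(\sqrt n)$. Higher-order influence functions correct such biases for scalar bilinear functionals \citep{liu2026}, and \citet{cjn2018} treat linear regression with proportionally many covariates. These results concern estimation of a fixed number of functionals. An omnibus test requires the law of the norm of an infinite-dimensional statistic.

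\paragraph{Conditioning and integration by parts.} Eliminating a parameter through sufficiency is classical. Simulating data sets with the observed sufficient statistic gives exact tests for any $k$ \citep{besag1989,diaconis2013}, and \citet{barber2022} extend the idea to approximate sufficiency. These methods need the kind of sampling that we wish to avoid. Divergence identities on level sets are used in statistical mechanics \citep{rugh1997}. That a divergence is approximately mixed normal, with variance given by its derivative along the same field, is a principle of \citet{nn2010} and \citet{nnp2016} on Gaussian space. We use it for a general density, together with a differential equation for characteristic functions in the manner of \citet{tikh1980}. The construction of the test and the derivative bounds that are uniform in $k$ and $d$ are new.

\subsection{Organization of the paper and notation}

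Section~\ref{sec:framework} defines the statistic, Section~\ref{sec:boot} calibrates it and Section~\ref{sec:power} studies its power. Section~\ref{sec:example} compares it with the IA test, and Section~\ref{sec:discussion} lists limitations. The proofs are in the Appendix.

\paragraph{Spaces and norms.} The sample space $\X$ is $\R^d$ or the torus $(\R/2\pi\mathbb Z)^d$. The density $q$ is positive and $C^1$, with score $s_q=\nabla\log q$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or Hilbert--Schmidt norm, and $\|\cdot\|_{\op}$, $\|\cdot\|_{\nuc}$ are the operator and trace norms. Bilinear forms are identified with operators. The norms $\|\cdot\|_{L^p}$ refer to the law of the data, and $\Q_u$ denotes the $u$-quantile.

\paragraph{Arrays.} For $v=(v_1,\dots,v_n)$ put $|v|_p=(n^{-1}\sum_i\|v_i\|^p)^{1/p}$. Inside $|\cdot|_p$, a function stands for the array of its values at the sample points. Its average over those points is written $\E_n$. With $\kappa=n^{1/4}$,
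\begin{equation}\label{eq:array}
\max_i\|v_i\|\le\kappa|v|_4,\qquad |v|_2\le|v|_4\le\kappa|v|_2 .
\end{equation}
The derivative of a function on $\X^n$ in the direction $v\in\R^{nd}$ is $\partial_v$.

\section{Tangential KSD test framework}\label{sec:framework}

\subsection{Preliminaries: exponential families and the IA test}\label{sec:prelim}

Let $p_\theta\propto\exp(t_0+\sum_{j\le k}\theta_jt_j)$ with $t_j\in C^4(\X)$. Its score is
\[
s_\theta=s_0+R\theta,\qquad s_0=\nabla t_0,\qquad R=(R_1,\dots,R_k)=(\nabla t_1,\dots,\nabla t_k).
\]
We use this formula for every $\theta\in\R^k$. The Stein operator is $\A_\theta f=\dv f+s_\theta\cdot f$, applied column by column to matrix fields. We write $\A_q$ when $s_q$ replaces $s_\theta$.

Let $\HH$ be a separable reproducing kernel Hilbert space of fields $f:\X\to\R^d$, with evaluation operator $\Phi(x)f=f(x)$ of class $C^3$ in $x$. Its kernel is $\Phi(x)\Phi(y)^*$. \citet{huang2025} use scalar multiples of the identity, and matrix kernels for KSD appear in \citet{barp2019}.

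Let $\mathcal O\subseteq\X^n$ be the open set of samples at which $\hH=\E_n[R^\top R]$ is invertible. On $\mathcal O$, regress the test fields on $R$:
\[
\hat\beta=\hH^{-1}\E_n[R^\top\Phi],\qquad r=\Phi-R\hat\beta,\qquad r_f=f-R\hat\beta f .
\]
The score-matching estimator $\hat\theta$ \citep{hyv2005} solves the linear system $\E_n[\A_{\hat\theta}R]=0$. The statistic of \citet{huang2025} is $T_n=\sup_{\|f\|\le1}(\E_n\A_{\hat\theta}f)^2$. With their plug-in influence estimates $\widehat I_i=-\hH^{-1}\A_{\hat\theta}R(X_i)^\top$, the adjusted features are
\begin{equation}\label{eq:IA}
\widehat\Psi_i(f)=\A_{\hat\theta}f(X_i)+\E_n[f^\top R]\widehat I_i=\A_{\hat\theta}r_f(X_i).
\end{equation}
The IA test compares $T_n$ with the conditional $(1-\alpha)$-quantile of $\|n^{-1}\sum_i(w_i-\bar w)\widehat\Psi_i\|^2$, where the $w_i$ are independent multipliers with mean zero and variance one.

\subsection{The TKSD statistic}

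For a vector field $u=(u_1,\dots,u_n)$ on $\X^n$, the Stein operator of the whole sample is
\[
\bA_\theta u(\bx)=\dv_{\bx}u(\bx)+\sum_{i=1}^ns_\theta(x_i)\cdot u_i(\bx).
\]
To each $f\in\HH$ attach the field $u_f(\bx)=(r_f(x_1),\dots,r_f(x_n))$ on $\mathcal O$. Since $\sum_iR(x_i)^\top r_f(x_i)=0$, this field is tangent to the level sets of the sufficient statistic. Define
\begin{equation}\label{eq:S}
S(f)=n^{-1/2}\bA_\theta u_f,\qquad V_n=\|S\|^2=\sup_{\|f\|\le1}S(f)^2 .\tag{TKSD}
\end{equation}
The divergence here also differentiates $\hat\beta$, which is a function of $\bx$.

\begin{proposition}[Closed form]\label{prop:closed}
The functional $S$ does not depend on $\theta$, and
\begin{equation}\label{eq:closed}
S(f)=\sqrt n\,\E_n[\A_{\hat\theta}f]-\frac1{\sqrt n}\sum_{j,l=1}^k(\hH^{-1})_{jl}\,\E_n\big[R_j\cdot\nabla(R_l\cdot r_f)\big].
\end{equation}
\end{proposition}

The first term of \eqref{eq:closed} has squared norm $nT_n$. Thus $V_n$ is the statistic of Huang and Niu with an explicit leverage correction.

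\section{A consistent bootstrap test}\label{sec:boot}

\subsection{Calibration without refitting or sampling}

Put
\[
D_f=n^{-1/2}\partial_{u_f},\qquad \Gamma(f,g)=-D_fS(g),\qquad \hS(f,g)=\tfrac12\{\Gamma(f,g)+\Gamma(g,f)\}.
\]
The operator $\hS$ is free of $\theta$ and has rank at most $2nd$. For a symmetric trace-class operator $\Sigma$ with eigenvalues $\lambda_j$, let $W_\Sigma=\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables, independent of the data.

\medskip\noindent\textbf{Algorithm 1 (TKSD test).}
\begin{enumerate}
\item If $\hH$ is singular, return the $p$-value one.
\item Compute $V_n$ and the nonzero eigenvalues of $\hS$, keeping any negative ones.
\item Draw $B$ copies of $W_{\hS}$ and return the fraction that are at least $V_n$.
\end{enumerate}
As in \citet{huang2025}, the theory takes $B=\infty$. So $\hp=\P(W_{\hS}\ge V_n\mid X_1,\dots,X_n)$ on $\mathcal O$, and the test rejects when $\hp\le\alpha$.

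\paragraph{Computation.} Let $\mathbf jf$ list the derivatives of $f$ of order at most two at the sample points. Formula \eqref{eq:closed} and its derivative have the form $S(f)=\mathbf a^\top\mathbf jf$ and $\hS(f,g)=(\mathbf jf)^\top\mathbf C\,\mathbf jg$. The matrix $\mathbf K=\mathbf j\mathbf j^*$ consists of kernel derivatives. Then $V_n=\mathbf a^\top\mathbf K\mathbf a$, and the required eigenvalues are those of $\mathbf K^{1/2}\mathbf C\mathbf K^{1/2}$. Each partial derivative of $\hH$ has rank at most $2d$, so for $k\le n$ the total cost is $O(n^3+Bn)$ times a polynomial in $d$.

\subsection{A finite-sample bound under a general law}

For a vector field or a field of operators $g$, such as $R$, $\Phi$ or $r$, define
\[
[g](x)^2=\sum_{l=0}^3\|\nabla^lg(x)\|^2+\sum_{l=0}^2\|\nabla^l\A_\theta g(x)\|^2,\qquad [g]^*(x)=\sup_{\|y-x\|\le1}[g](y).
\]
These quantities depend on a reference value $\theta$, which we suppress.

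\begin{definition}[Regular sample]\label{def:reg}
Let $\Lambda\ge1$. A sample $\bx\in\mathcal O$ is $\Lambda$-regular if, for some $\theta\in\R^k$ and all $a\in\R^k$,
\begin{equation}\label{eq:reg}
\big|[Ra]^*\big|_2\le\Lambda|Ra|_2,\qquad \max_i\,[R\hH^{-1/2}]^*(x_i)\le\Lambda\sqrt n,\qquad \big|[r]^*\big|_4\le\Lambda .
\end{equation}
\end{definition}

The three conditions bound the roughness of the model, the leverages and the fourth moment of the residuals. They involve only the data. The leverages have to be bounded but not small, and this is what permits $k\asymp n$. Measure the distance from $q$ to the model by
\[
\delta=\inf_{\theta\in\R^k}\|s_q-s_\theta\|_{L^4},\qquad \varepsilon_n=n^{-1/4}+\sqrt n\,\delta .
\]
Under $H_0$ we have $\delta=0$.

\begin{theorem}[Finite-sample level bound]\label{thm:finite}
There is an absolute constant $C$ such that the following holds for all $n,k,d$, all models, kernels and densities $q$ as above, and all $\Lambda\ge1$, $\sigma\in(0,1]$, $\alpha\in(0,1)$. Let $\mathcal G$ be the event that the sample is $\Lambda$-regular and $\|\hS\|_{\op}\ge\sigma$, and put $\eta=C\Lambda^2\sigma^{-1/3}\varepsilon_n^{1/6}$. Then
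\[
\P(\hp\le\alpha,\ \mathcal G)\le\alpha+\eta,\qquad \P(\hp>\alpha,\ \mathcal G)\le1-\alpha+\eta .
\]
In particular $|\P(\hp\le\alpha)-\alpha|\le\eta+\P(\mathcal G^c)$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Under $H_0$ it uses no moment or tail condition. A test that rejects only on $\mathcal G$ therefore has level at most $\alpha+C\Lambda^2\sigma^{-1/3}n^{-1/24}$ over the entire null hypothesis.

\begin{remark}[Proof strategy]
Integration by parts shows that $S$ would behave like a centered Gaussian element with covariance $\Gamma$ if $\Gamma$ were symmetric and constant along the fields $u_f$. We show that near a regular sample $D_f\Gamma$ is of order $n^{-1/4}$, whatever the values of $k$ and $d$. The antisymmetric part of $\Gamma$ is the Stein divergence of a Lie bracket, and a second integration by parts shows that it is equally small.
\end{remark}

\subsection{Validity with proportionally many parameters}

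From now on $k$, $d$, $q$, the model and the kernel may depend on $n$, while $M\ge2$ is a fixed constant. The test is invariant under linear reparametrization, so we normalize $\E[R^\top R]=I_k$, assuming this matrix is finite and nonsingular. Put $\beta=\E[R^\top\Phi]$, $\Phi^\perp=\Phi-R\beta$ and $f^\perp=\Phi^\perp f$. The brackets below are taken at a deterministic $\theta_*$, for example the true parameter under $H_0$.

\begin{assumption}[Moments]\label{ass:mom}
There are numbers $\rho_n\ge1$ and $b_n\ge k$, and positive semidefinite $k\times k$ matrices $\Xi(x)$, such that:
\begin{enumerate}
\item[(a)] $\|[\Phi]^*\|_{L^4}\le\rho_n$, and $\|[f]^*\|_{L^4}\le M\|f\|$ for all $f\in\HH$;
\item[(b)] $[Ra]^*(x)^2\le a^\top\Xi(x)a$ and $\|a^\top\Xi a\|_{L^2}\le M^2\|a\|^2$ for all $a\in\R^k$;
\item[(c)] $n\P(\tr\Xi(X_1)>b_n)\to0$, and $b_n\le n/(128M^8)$ for large $n$.
\end{enumerate}
\end{assumption}

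\begin{assumption}[Nondegeneracy]\label{ass:nd}
Some $f\in\HH$ with $\|f\|=1$ satisfies $-\E[f^\perp\cdot\nabla\A_{\theta_*}f^\perp]\ge1/M$.
\end{assumption}

Part (b) gives $\E\tr\Xi\le M^2k$. When $\tr\Xi=O(k)$ pointwise, as in Section~\ref{sec:example}, part (c) says only that $k\le cn$. If $q=p_{\theta_*}$, the quantity in Assumption~\ref{ass:nd} equals $\E(\A_{\theta_*}f^\perp)^2$. That assumption is then the uniform form of the condition in \citet{huang2025} that the limiting covariance be nonzero. Set
\[
\ell_n=\rho_n+\sqrt{b_n\log(2k)/n}.
\]

\begin{theorem}[Validity under the null]\label{thm:valid}
Suppose Assumptions~\ref{ass:mom} and~\ref{ass:nd} hold and $\ell_n^{12}\varepsilon_n\to0$. Then
\[
\sup_{0<\alpha<1}|\P(\hp\le\alpha)-\alpha|\to0 .
\]
Under $H_0$, the condition $\ell_n^{12}\varepsilon_n\to0$ holds whenever $\rho_n=o(n^{1/48})$.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. A fixed model satisfies Assumption~\ref{ass:mom} as soon as $[R]^*$ and $[\Phi]^*$ are in $L^4$: take $\Xi=([R]^*)^2I_k$ and $b_n=k+\sqrt n$. Then $\ell_n$ is bounded.

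Because $\delta$ may be positive, the theorem also reaches models that are not exponential families. Let $\bar s_\gamma$ be a family of $C^3$ gradient fields, twice continuously differentiable in a parameter $\gamma$ of fixed dimension. Its \emph{tangent family} at $\gamma$ has base score $\bar s_\gamma$ and matrix $(\nabla_\gamma\bar s_\gamma,R)$, whose columns we assume to be $C^3$ gradient fields. The block $R$ may be absent.

\begin{corollary}[Nonlinear parameters]\label{cor:nonlinear}
Suppose $s_q=\bar s_{\gamma_0}+R\theta_0$. Let $\tilde\gamma$ be independent of the sample, with $\P(\|\tilde\gamma-\gamma_0\|\le\tau_n)\to1$. Suppose that, uniformly over $\|\gamma-\gamma_0\|\le\tau_n$, the tangent families satisfy Assumptions~\ref{ass:mom} and~\ref{ass:nd} and $\|\nabla^2_\gamma\bar s_\gamma\|_{L^4}\le M$. If $\ell_n^{12}(n^{-1/4}+\sqrt n\,\tau_n^2)\to0$, the TKSD test of the tangent family at $\tilde\gamma$ rejects with probability tending to $\alpha$.
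\end{corollary}

For a fixed model, this replaces asymptotic linearity and estimation of the influence function by the rate $\|\tilde\gamma-\gamma_0\|=o_p(n^{-1/4})$. An estimator with the parametric rate, computed on $n^{2/3}$ held-out observations, suffices.

\section{Power analysis of the TKSD test}\label{sec:power}

Let $\theta_q$ minimize $\|s_q-s_\theta\|_{L^2}$ and let $\Delta_n=\sup_{\|f\|\le1}\E[(s_q-s_{\theta_q})\cdot f]$. This is the KSD between $q$ and its score-matching projection onto the model.

\begin{theorem}[Power in the proportional regime]\label{thm:power}
Suppose $\log q\in C^4$ and Assumption~\ref{ass:mom} holds both for the model and for the model with $s_0$ replaced by $s_q$. If $\|s_q-s_{\theta_q}\|_{L^4}\le M\Delta_n<\infty$ and $\sqrt n\,\Delta_n/\ell_n^3\to\infty$, then $\hp\to0$ in probability.
\end{theorem}

The first condition says that the kernel sees a fixed fraction of the departure. When $\rho_n$ is bounded, such departures are detected once $\Delta_n\gg n^{-1/2}\log^{3/2}(2k)$, even for $k\asymp n$. For a fixed model and a characteristic KSD, the theorem gives consistency against every fixed alternative with the stated smoothness and moments.

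Now let $q=p_{\theta_0}$, and define
\[
S^\circ(f)=\frac1{\sqrt n}\sum_{i=1}^n\A_{\theta_0}f^\perp(X_i),\qquad \Sigma_{\theta_0}(f,g)=\E[\A_{\theta_0}f^\perp\,\A_{\theta_0}g^\perp].
\]
These are the normalized sum of influence-adjusted features and the covariance operator of \citet{huang2025} for the score-matching estimator.

\begin{theorem}[Oracle equivalence and local power]\label{thm:oracle}
Suppose $q=p_{\theta_0}$ and Assumptions~\ref{ass:mom} and~\ref{ass:nd} hold with $\theta_*=\theta_0$, $\rho_n=O(1)$ and $b_n\log(2k)=o(n)$. Then, in probability,
\[
\|S-S^\circ\|\to0,\qquad \sup_x\big|\P(W_{\hS}\le x\mid X_1,\dots,X_n)-\P(W_{\Sigma_{\theta_0}}\le x)\big|\to0 .
\]
If the model, kernel and $\theta_0$ are fixed and Theorems 2 and 3 of \citet{huang2025} apply to score matching, then the TKSD and IA $p$-values differ by $o_p(1)$ under $p_{\theta_0}$ and under every contiguous sequence of alternatives.
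\end{theorem}

In particular, the local power formula in Theorem 6 of \citet{huang2025} holds for the TKSD test. Both theorems are proved in Appendix~\ref{app:power}.

\section{Comparison in an interaction model}\label{sec:example}

Let $\X$ be the $d$-torus and fix $m\ge2$. Choose $k$ distinct $m$-element subsets $A\subseteq\{1,\dots,d\}$, each containing $1$, and consider
\[
p_\theta(x)\propto\exp\Big\{\sum_A\theta_At_A(x)\Big\},\qquad t_A(x)=\sqrt{2^m/m}\,\prod_{j\in A}\cos x_j .
\]
For weights $0<\pi_j\le1$ with $\pi_1=1$, use the kernel $K_0(x,y)\operatorname{diag}(\pi_1,\dots,\pi_d)$, where
\[
K_0(x,y)=\exp\Big\{\sum_{j=1}^dj^{-2}\big(\cos(x_j-y_j)-1\big)\Big\}.
\]

\begin{theorem}[Separation of the two tests]\label{thm:torus}
There is $c_m>0$ such that the following hold for every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k\le c_mn$ and $\sum_j\pi_j=o(n^{1/24})$, the rejection probability of the TKSD test under $p_\theta$ tends to $\alpha$, uniformly over $\sum_A|\theta_A|\le1$.
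\item[(b)] If $k/\sqrt n\to\infty$ and $k\log k=o(n)$, the rejection probability of the IA test of Section~\ref{sec:prelim} under $p_0$ tends to one.
\end{enumerate}
\end{theorem}

With $m=2$, $d=k+1$ and $\pi_j=j^{-2}$, this is a pairwise graphical model in which both $d$ and $k$ may be proportional to $n$. With $\pi_j\equiv1$, $m=26$ and $d\asymp n^{1/25}$, the kernel is scalar, as in \citet{huang2025}, and $k$ may again be proportional to $n$. The proof is in Appendix~\ref{app:torus}.

\section{Discussion and extensions}\label{sec:discussion}

For exponential families, a composite KSD test can be calibrated without refitting or sampling when the number of parameters is proportional to the sample size. The gain has a price. We assume more derivatives in $x$ than \citet{huang2025}, and fourth rather than second moments. For small $k$, our cubic cost exceeds their quadratic cost.

\paragraph{Rates and constants.} Neither the exponent $1/24$ nor the proportionality constant is claimed to be sharp, and we report no numerical experiments. For scalar kernels $\rho_n$ grows like $\sqrt d$, which restricts $d$ to a small power of $n$. Kernels with summable weights avoid this restriction.

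\paragraph{Nonlinear models.} Corollary~\ref{cor:nonlinear} controls the level only, and its test cannot detect alternatives inside the tangent family. Calibration with proportionally many parameters that enter the score nonlinearly is not addressed here.

\appendix

\section{Preliminaries for the proofs}

We use the following known results.
\begin{enumerate}
\item[(F1)] \citep[Chapter V, Theorem 1]{petrov} Let $\nu_1,\nu_2$ be finite measures on $\R$ of equal mass, with Fourier transforms $\hat\nu_1,\hat\nu_2$. For every $T>0$, their distribution functions differ by at most
\[
C\int_0^T\frac{|\hat\nu_1(z)-\hat\nu_2(z)|}{z}\,dz+C\sup_x\nu_2([x,x+1/T]),
\]
where $C$ is absolute.
\item[(F2)] \citep[Theorem 3.1]{oliveira} Let $A_i$ be i.i.d.\ positive semidefinite $k\times k$ matrices with $\E A_1=I$ and $\|a^\top A_1a\|_{L^2}\le M^2\|a\|^2$ for all $a$. For $0<u<1$, with probability at least $1-u$,
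\[
\lambda_{\min}(\E_nA)\ge1-7M^2\sqrt{(k+2\log(2/u))/n}.
\]
\item[(F3)] \citep[Theorem 5.1.1]{tropp} If the $A_i$ are i.i.d.\ with $0\preceq A_i\preceq bI_k$, then $\E\|\E_nA\|_{\op}\le2\|\E A_1\|_{\op}+b\log(k)/n$. If also $\E A_1=I$, then $\P(\|\E_nA-I\|_{\op}>u)\le2k\exp(-nu^2/(3b))$ for $0<u<1$.
\item[(F4)] \citep[Section 9.1]{od2014} A polynomial $P$ of degree $m$ in independent random signs satisfies $\E\|P\|^4\le9^m(\E\|P\|^2)^2$. The vector-valued case follows from the scalar case by Minkowski's inequality.
\end{enumerate}

Stein's identity $\E\A_qg=0$ holds for every $C^1$ field with $g,\A_qg\in L^1$. To see this, multiply $g$ by compactly supported cutoffs that tend to one and whose gradients tend to zero uniformly.

Fix an orthonormal basis $(\psi_j)$ of $\HH$. The representation $W_\Sigma=\sum_{j,l}\Sigma(\psi_j,\psi_l)Z_jZ_l$ is linear in $\Sigma$. Since the quantile coupling minimizes the $L^1$ distance,
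\begin{equation}\label{eq:W1}
\int_0^1|\Q_u(W_\Sigma)-\Q_u(W_{\Sigma'})|\,du\le\min\big\{\|\Sigma-\Sigma'\|_{\nuc},\ |\tr(\Sigma-\Sigma')|+\sqrt2\|\Sigma-\Sigma'\|\big\}.
\end{equation}
The $\chi^2_1$ density is decreasing. Conditioning on all terms except one with the largest $|\lambda_j|$ therefore gives
\begin{equation}\label{eq:anti}
\sup_x\P(x\le W_\Sigma\le x+u)\le\sqrt{u/\|\Sigma\|_{\op}} .
\end{equation}

\section{Proofs of Proposition~\ref{prop:closed} and Theorem~\ref{thm:finite}}\label{app:finite}

In this appendix $C$ denotes absolute constants.

\subsection{Proof of Proposition~\ref{prop:closed}}

The coefficient of $\theta$ in $\bA_\theta u_f$ is $\sum_iR(x_i)^\top r_f(x_i)=0$. Differentiating this normal equation in the $a$th coordinate of $x_i$ gives
\[
\frac{\partial(\hat\beta f)}{\partial x_{ia}}=\frac1n\hH^{-1}\partial_a(R^\top r_f)(x_i).
\]
For a fixed field $g$ define functions of $\bx$ by
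\[
L_0(g)=\E_n\A_\theta g,\qquad L_1(g)=\frac1n\sum_{j,l}(\hH^{-1})_{jl}\E_n[R_j\cdot\nabla(R_l\cdot g)],\qquad L=L_0-L_1 .
\]
The product rule gives $\dv_{\bx}u_f=n\E_n\dv r_f-nL_1(r_f)$, so that
\begin{equation}\label{eq:L}
n^{-1/2}S(f)=L(f-R\hat\beta f)\qquad\text{for every }\theta .
\end{equation}
Take $\theta=\hat\theta$ and use $\E_n\A_{\hat\theta}R=0$. \qed

\medskip
The definitions of $u_f$ and $S(f)$, and formula \eqref{eq:L}, make sense for any $C^3$ field $f$. They show that $S$ is $C^2$ on $\mathcal O$ and that $\Gamma$ is $C^1$ in trace norm.

\subsection{Deterministic estimates}

On $\X^n$ we use the distance $\varrho(\bx,\by)=\kappa|\by-\bx|_4$, with shortest representatives on the torus.

\begin{lemma}[Stability]\label{lem:stab}
Let $\bx$ be $\Lambda$-regular with reference value $\theta$, and let $\varrho(\bx,\by)\le1/(2\Lambda^2)$. Then $\by\in\mathcal O$ and, with every quantity computed at $\by$,
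\begin{equation}\label{eq:reg2}
|[Ra]|_2\le5\Lambda|Ra|_2,\qquad h:=\frac1n\max_i\,[R\hH^{-1/2}](y_i)^2\le25\Lambda^2,\qquad |[r]|_4\le5\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Reparametrize so that $\hH(\bx)=I$, and put $v=\by-\bx$. By \eqref{eq:array}, $\max_i\|v_i\|\le1/(2\Lambda^2)$. Also
\begin{equation}\label{eq:mvt}
\|(R(y_i)-R(x_i))a\|\le\|v_i\|\,[Ra]^*(x_i).
\end{equation}
Hence $|Ra|_2$ changes by at most $\|a\|/2$, and $\hH(\by)\succeq I/4$. The first two bounds follow, because $[g](y_i)\le[g]^*(x_i)$.

Let $r$ be the residual at $\bx$. The residual at $\by$ is $r-R\hH(\by)^{-1}c$, where $c=n^{-1}\sum_iR(y_i)^\top r(y_i)$. By the normal equation at $\bx$,
\[
c=\frac1n\sum_iR(y_i)^\top\{r(y_i)-r(x_i)\}+\frac1n\sum_{i:v_i\ne0}\frac{\{R(y_i)-R(x_i)\}^\top}{\|v_i\|}\,\|v_i\|\,r(x_i).
\]
Stack the blocks $n^{-1/2}R(y_i)$, or the blocks $n^{-1/2}\{R(y_i)-R(x_i)\}/\|v_i\|$. By \eqref{eq:reg} and \eqref{eq:mvt}, either matrix has operator norm at most $\Lambda$. Thus $\|c\|\le2\Lambda|v|_4|[r]^*|_4\le1/\kappa$. At $\by$, \eqref{eq:array} now gives $|[R\hH(\by)^{-1}c]|_4\le\kappa\Lambda\cdot4\|c\|\le4\Lambda$, which proves the third bound.
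\end{proof}

At a point where \eqref{eq:reg2} holds, put $N(f)=|[r_f]|_4$. Then $|u_f|_4\le N(f)\le5\Lambda\|f\|$. A centered Gaussian vector $Y$ satisfies $\E\|Y\|^4\le3(\E\|Y\|^2)^2$. So if $f$ is standard Gaussian on a finite-dimensional subspace of $\HH$,
\begin{equation}\label{eq:gauss}
\E_fN(f)^2\le\sqrt3\,|[r]|_4^2\le C\Lambda^2 .
\end{equation}
Consequently a bilinear form $T$ of finite rank satisfies
\begin{equation}\label{eq:trace}
|T(f,g)|\le N(f)N(g)\ \text{ for all }f,g\quad\Longrightarrow\quad\|T\|_{\nuc}\le C\Lambda^2 .
\end{equation}
Indeed, if $f_j,g_j$ are its singular vectors, then $\|T\|_{\nuc}=\E\,T(\sum_jZ_jf_j,\sum_jZ_jg_j)$, and \eqref{eq:gauss} applies to both arguments.

\begin{lemma}[Derivative bounds]\label{lem:der}
At a point where \eqref{eq:reg2} holds, for all $v\in\R^{nd}$ and $f,g\in\HH$,
\begin{align}
|\partial_vu_g|_2&\le C\Lambda|v|_4N(g),\label{eq:du}\\
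|\partial_vS(g)|&\le C\Lambda^4\sqrt n\,|v|_4N(g),\label{eq:dS}\\
|\partial_v\Gamma(f,g)|&\le C\Lambda^5\kappa|v|_4N(f)N(g).\label{eq:dG}
\end{align}
Moreover $\|\Gamma\|_{\nuc}\le C\Lambda^6$. For $\|f_1\|\le1$, both $D_{f_1}\hS$ and the form $(f,g)\mapsto(D_f\hS)(g,f_1)$ have trace norm at most $C\Lambda^8/\kappa$.
\end{lemma}

\begin{proof}
The function $\bx\mapsto u_g(\bx)$ is unchanged by a constant linear reparametrization, and by subtracting from $g$ a fixed combination of the columns of $R$. We may therefore assume that, at the given point, $\hH=I$ and $g=r_g$. All derivatives below are evaluated there, in constant directions $v,w$ with $|v|_4=|w|_4=1$.

\emph{Step 1: the functional $L$.} Let $\mathbf R$ stack the blocks $n^{-1/2}R(x_i)$, so that $\hH=\mathbf R^\top\mathbf R$, and let $\mathbf P=\mathbf R\hH^{-1}$. By \eqref{eq:array} and \eqref{eq:reg2},
\[
\|\mathbf R\|_{\op}=1,\qquad\|\partial_v\mathbf R\|_{\op}\le5\Lambda\kappa,\qquad \|\mathbf R\|,\ \|\partial_v\mathbf R\|,\ \|\partial_v\partial_w\mathbf R\|\le\sqrt{nh}.
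\]
The last bound uses $n^{-1}\sum_i\|v_i\|^2\|w_i\|^2\le1$. Apart from factors $\mathbf R$ and $\mathbf R^\top$, each term of $\partial_v\mathbf P$ contains one first derivative of $\mathbf R$. Each term of $\partial_v\partial_w\mathbf P$ contains one second derivative or two first derivatives. Therefore
\[
\|\mathbf P\|+\|\partial_v\mathbf P\|\le C\sqrt{nh},\qquad\|\partial_v\partial_w\mathbf P\|\le C\Lambda\kappa\sqrt{nh}.
\]
For a fixed field $\phi$, let $\mathbf Z$ stack the $d\times k$ blocks with columns $n^{-1/2}\nabla(R_l\cdot\phi)(x_i)$. Then $L_1(\phi)=n^{-1}\tr(\mathbf P^\top\mathbf Z)$. Leibniz's rule gives $\|\nabla^l(R^\top\phi)\|\le2^l[R][\phi]$ for $l\le3$. With H\"older's inequality and \eqref{eq:array}, this yields
\begin{gather*}
\|\mathbf Z\|\le C\sqrt{nh}\,|[\phi]|_2,\qquad \|\partial_v\mathbf Z\|\le C\sqrt{nh}\,\min\{|[\phi]|_4,\kappa|[\phi]|_2\},\\
\|\partial_v\partial_w\mathbf Z\|\le C\sqrt{nh}\,\kappa|[\phi]|_4 .
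\end{gather*}
Combining the bounds on $\mathbf P$ and $\mathbf Z$,
\begin{equation}\label{eq:L1}
\begin{gathered}
|L_1(\phi)|\le Ch|[\phi]|_2,\qquad|\partial_vL_1(\phi)|\le Ch\min\{|[\phi]|_4,\kappa|[\phi]|_2\},\\
|\partial_v\partial_wL_1(\phi)|\le Ch\Lambda\kappa|[\phi]|_4 .
\end{gathered}
\end{equation}
Each of $L_0(\phi)$, $\partial_vL_0(\phi)$ and $\partial_v\partial_wL_0(\phi)$ is bounded by $|[\phi]|_2$. So $L$ satisfies \eqref{eq:L1} with $\Lambda^2$ in place of $h$.

\emph{Step 2: the regression coefficient.} Write $c=\E_n[R^\top g]$ and $b=\hH^{-1}c$. Both vanish at the given point. Differentiating $a^\top c=\E_n[Ra\cdot g]$ for unit $a$ and using H\"older's inequality gives $\|\partial_vc\|\le C\Lambda N(g)$ and $\|\partial_v\partial_wc\|\le C\Lambda\kappa N(g)$. Now
\[
\partial_vb=\partial_vc,\qquad\partial_v\partial_wb=\partial_v\partial_wc-(\partial_v\hH)\partial_wc-(\partial_w\hH)\partial_vc,
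\]
and $\|\partial_v\hH\|_{\op}\le10\Lambda\kappa$. Hence
\begin{equation}\label{eq:db}
\|\partial_vb\|\le C\Lambda N(g),\qquad\|\partial_v\partial_wb\|\le C\Lambda^2\kappa N(g).
\end{equation}
The $i$th block of $\partial_vu_g$ is $\nabla g(x_i)v_i-R(x_i)\partial_vb$, which proves \eqref{eq:du}.

\emph{Step 3: the statistic.} Differentiating \eqref{eq:L},
\begin{align}
n^{-1/2}\partial_vS(g)&=(\partial_vL)(g)-L(R\partial_vb),\label{eq:dSformula}\\
n^{-1/2}\partial_v\partial_wS(g)&=(\partial_v\partial_wL)(g)-(\partial_vL)(R\partial_wb)-(\partial_wL)(R\partial_vb)-L(R\partial_v\partial_wb).\notag
\end{align}
Use Step 1 with $|[g]|_4=N(g)$ and $|[Ra]|_2\le5\Lambda\|a\|$, and then \eqref{eq:db}. The first line is at most $C\Lambda^4N(g)$ in absolute value, which is \eqref{eq:dS}. The second is at most $C\Lambda^5\kappa N(g)$. Finally,
\[
-\sqrt n\,\partial_v\Gamma(f,g)=\nabla_{\bx}^2S(g)[v,u_f]+\nabla_{\bx}S(g)[\partial_vu_f],
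\]
and $|\partial_vu_f|_4\le C\Lambda\kappa N(f)$ by \eqref{eq:array} and \eqref{eq:du}. This proves \eqref{eq:dG}.

Taking $v=u_f$ in \eqref{eq:dS} gives $|\Gamma(f,g)|\le C\Lambda^4N(f)N(g)$. Similarly \eqref{eq:dG} gives $|(D_{f_1}\hS)(f_2,f_3)|\le C\Lambda^5\kappa^{-1}N(f_1)N(f_2)N(f_3)$. The trace-norm bounds follow from \eqref{eq:trace}.
\end{proof}

\subsection{Integration by parts}

The set of $\Lambda$-regular samples is the projection of a relatively closed subset of $\mathcal O\times\R^k$. It is therefore a countable union of compact sets. Fix a nonempty compact set $\mathcal K$ of such samples and put
\[
\chi=\big(1-2\Lambda^2\varrho(\cdot,\mathcal K)\big)_+,\qquad\mathcal N=\{\varrho(\cdot,\mathcal K)\le1/(2\Lambda^2)\}.
\]
By Lemma~\ref{lem:stab}, $\mathcal N$ is a compact subset of $\mathcal O$ on which Lemma~\ref{lem:der} applies. Almost everywhere,
\begin{equation}\label{eq:dchi}
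|\partial_v\chi|\le2\Lambda^2\kappa|v|_4,\qquad|D_f\chi|\le C\Lambda^3\kappa^{-1}\|f\| .
\end{equation}

Let $\bA_q$ be the Stein operator of the whole sample with $s_q$ in place of $s_\theta$. If $u$ is a $C^1$ field on $\mathcal O$ and $F$ is Lipschitz and supported in $\mathcal N$, the divergence theorem gives
\begin{equation}\label{eq:ibp0}
\E[F\,\bA_qu]=-\E[\partial_uF].
\end{equation}
Assume $\varepsilon_n\le1$, and choose $\theta$ such that $e=s_q-s_\theta$ satisfies $\sqrt n\|e\|_{L^4}\le\varepsilon_n$. Put $\mu(f)=-\sqrt n\,\E_n[e\cdot r_f]$. Then $(S-\mu)(f)=n^{-1/2}\bA_qu_f$, and hence
\begin{equation}\label{eq:ibp}
\E[F(S-\mu)(f)]=-\E[D_fF],\qquad \E\langle S-\mu,G\rangle=-\E\sum_j\langle\psi_j,D_{\psi_j}G\rangle .
\end{equation}
Here $G$ is the product of such an $F$ with a $C^1$ map $\mathcal O\to\HH$. The second identity follows from the first by summing over coordinates. Dominated convergence applies because $f\mapsto D_fG$ is uniformly bounded and has rank at most $nd$.

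Let $\Omega=\Gamma-\hS$ be the antisymmetric part of $\Gamma$.

\begin{lemma}[Moments]\label{lem:mom}
If $\varepsilon_n\le1$, then $\|\chi\mu\|_{L^4}\le C\Lambda\varepsilon_n$, $\|\chi S\|_{L^4}\le C\Lambda^3$ and $\|\chi\Omega\|_{L^2}\le C\Lambda^5\varepsilon_n$.
\end{lemma}

\begin{proof}
On $\mathcal N$ we have $\|\mu\|\le5\Lambda\sqrt n\,|e|_4$, which gives the first bound. For the second, take $G=\chi^4\|S\|^2S$ in \eqref{eq:ibp}:
\[
\E\chi^4\|S\|^4=\E\big[\chi^4\|S\|^2\langle\mu,S\rangle-4\chi^3\|S\|^2D_S\chi+2\chi^4\Gamma(S,S)+\chi^4\|S\|^2\tr\Gamma\big].
\]
With $x=\|\chi S\|_{L^4}<\infty$, H\"older's inequality gives $x^4\le C\Lambda^3x^3+C\Lambda^6x^2$. Hence $x\le C\Lambda^3$.

For the third bound, fix $f,g$ and let $w=\partial_{u_f}u_g-\partial_{u_g}u_f$ be the Lie bracket. We have $\dv w=\partial_{u_f}\dv u_g-\partial_{u_g}\dv u_f$, and $\nabla s_\theta$ is symmetric. Therefore
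\[
\bA_\theta w=\partial_{u_f}\bA_\theta u_g-\partial_{u_g}\bA_\theta u_f=-2n\,\Omega(f,g).
\]
Applying \eqref{eq:ibp0} with $F=\chi^2\Omega(f,g)$ gives
\[
\E[\chi^2\Omega(f,g)^2]=\frac1{2n}\E\Big[\partial_w\{\chi^2\Omega(f,g)\}+\chi^2\Omega(f,g)\sum_ie(X_i)\cdot w_i\Big].
\]
By \eqref{eq:du}, $|w|_2\le C\Lambda N(f)N(g)$, and by \eqref{eq:array}, $\kappa|w|_4\le\sqrt n|w|_2$. Using \eqref{eq:dG} and \eqref{eq:dchi}, the integrand on the right, including the factor $1/(2n)$, is bounded on $\mathcal N$ by
\[
C\Lambda^6n^{-1/2}N(f)^2N(g)^2+C\Lambda\,\chi|\Omega(f,g)|\,N(f)N(g)\big(\Lambda^2n^{-1/2}+|e|_2\big).
\]
Average over independent standard Gaussian $f,g$ in the span of $\psi_1,\dots,\psi_l$, use \eqref{eq:gauss} and Cauchy--Schwarz, and let $l\to\infty$. For $y=\|\chi\Omega\|_{L^2}<\infty$ this gives $y^2\le C\Lambda^{10}n^{-1/2}+C\Lambda^5n^{-1/2}y$. Hence $y\le C\Lambda^5n^{-1/4}$.
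\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Put $\epsilon=(\Lambda^{11}\sigma^{-2}\varepsilon_n)^{1/6}$. It suffices to prove both inequalities with error $C\epsilon$ and with $\mathcal G$ replaced by a compact subset $\mathcal K$. We may assume $\epsilon<1$, so that $\varepsilon_n<1$.

\paragraph{Step 1: a Lipschitz critical value.} For an interval $\mathcal I\subset(0,1)$ of length $\epsilon$, define
\[
\bar c=\frac1\epsilon\int_{\mathcal I}\Q_u(W_{\hS})\,du,\qquad \bar\chi=\chi^3\min\big\{1,(2\|\hS\|_{\op}/\sigma-1)_+\big\},
\]
where the quantiles are conditional on the data. Then $\bar\chi=1$ on $\mathcal K$, and $\|\hS\|_{\op}\ge\sigma/2$ wherever $\bar\chi>0$. By \eqref{eq:W1}, Lemma~\ref{lem:der} and \eqref{eq:dchi}, both functions are Lipschitz near $\mathcal N$. Almost everywhere on $\mathcal N$, for $\|f\|\le1$,
\begin{equation}\label{eq:lip}
|D_f\bar c|\le\frac{C\Lambda^8}{\kappa\epsilon},\qquad|D_f\bar\chi|\le\frac{C\Lambda^8\chi^2}{\kappa\sigma}.
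\end{equation}
Define measures of equal mass by $\nu_1(A)=\E[\bar\chi\,\mathbf 1\{V_n-\bar c\in A\}]$ and $\nu_2(A)=\E[\bar\chi\,\mathbf 1\{W_{\hS}-\bar c\in A\}]$.

\paragraph{Step 2: comparison of Fourier transforms.} Extend all linear and bilinear maps to complex arguments, without conjugation. The operator $J_\tau=(I-2\ii\tau\hS)^{-1}$ is symmetric and has norm at most one. The conditional characteristic function of $W_{\hS}$ is $\varphi(\tau)=\prod_j(1-2\ii\tau\lambda_j)^{-1/2}$, where the $\lambda_j$ are the eigenvalues of $\hS$. Its modulus is nonincreasing on $[0,\infty)$, and
\[
\varphi'(\tau)/\varphi(\tau)=\ii\tr(\hS J_\tau),\qquad D_f\varphi(\tau)/\varphi(\tau)=\ii\tau\tr(J_\tau D_f\hS).
\]
For $0\le\tau\le z$ put $\omega=\bar\chi\,\ee^{-\ii z\bar c}\varphi(z)/\varphi(\tau)$. Integrating the $\tau$-derivative of $\ee^{\ii\tau V_n}/\varphi(\tau)$ gives
\begin{equation}\label{eq:ode}
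\hat\nu_1(z)-\hat\nu_2(z)=\ii\int_0^z\E\big[\omega\,\ee^{\ii\tau V_n}\{V_n-\tr(\hS J_\tau)\}\big]\,d\tau .
\end{equation}
By \eqref{eq:lip} and Lemma~\ref{lem:der}, for $\|f\|\le1$,
\begin{equation}\label{eq:omega}
|\omega|\le\chi^3,\qquad|D_f\omega|\le C\chi^2\Lambda^8\kappa^{-1}(1/\sigma+z/\epsilon).
\end{equation}

Write $J=J_\tau$ and apply \eqref{eq:ibp} to $G=\omega\,\ee^{\ii\tau V_n}JS$. The derivatives needed are
\[
D_fV_n=-2\Gamma(f,S),\qquad\sum_j\langle\psi_j,JD_{\psi_j}S\rangle=-\tr(\hS J),\qquad D_fJ=2\ii\tau J(D_f\hS)J.
\]
The middle formula uses $\tr(\Omega J)=0$. Since $\langle S,JS\rangle-2\ii\tau\hS(JS,S)=V_n$, we obtain
\begin{align*}
\E\big[\omega\,\ee^{\ii\tau V_n}\{V_n-\tr(\hS J)\}\big]
&=\E\langle\mu,G\rangle-\E\big[\ee^{\ii\tau V_n}D_{JS}\,\omega\big]+2\ii\tau\,\E\big[\omega\,\ee^{\ii\tau V_n}\Omega(JS,S)\big]\\
&\quad-2\ii\tau\,\E\Big[\omega\,\ee^{\ii\tau V_n}\sum_j(D_{\psi_j}\hS)(J\psi_j,JS)\Big].
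\end{align*}
The last sum is at most $C\Lambda^8\kappa^{-1}\|S\|$ in modulus, by the final assertion of Lemma~\ref{lem:der}. By \eqref{eq:omega} and Lemma~\ref{lem:mom}, the four terms are therefore bounded by
\[
C\Lambda^4\varepsilon_n,\qquad C\Lambda^{11}\kappa^{-1}(1/\sigma+z/\epsilon),\qquad 2z\|\chi\Omega\|_{L^2}\|\chi S\|_{L^4}^2\le Cz\Lambda^{11}\varepsilon_n,\qquad Cz\Lambda^{11}\kappa^{-1}.
\]
Thus \eqref{eq:ode} gives $|\hat\nu_1(z)-\hat\nu_2(z)|\le C\Lambda^{11}\varepsilon_n(z/\sigma+z^2/\epsilon)$.

\paragraph{Step 3: conclusion.} Apply (F1) with $T=1/(\sigma\epsilon^2)$ and use \eqref{eq:anti}. The distribution functions of $\nu_1$ and $\nu_2$ differ by at most $C\Lambda^{11}\varepsilon_n\sigma^{-2}\epsilon^{-5}+C\epsilon\le C\epsilon$.

On $\mathcal K$ the conditional law of $W_{\hS}$ is continuous, so $\hp\le\alpha$ exactly when $V_n\ge\Q_{1-\alpha}(W_{\hS})$. If $\alpha+\epsilon<1$, take $\mathcal I=[1-\alpha-\epsilon,1-\alpha]$. Then $\bar c$ lies between the quantiles at the endpoints of $\mathcal I$, and
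\[
\P(\hp\le\alpha,\mathcal K)\le\nu_1([0,\infty))\le\nu_2([0,\infty))+C\epsilon\le\alpha+\epsilon+C\epsilon .
\]
If $\epsilon<\alpha$, the choice $\mathcal I=[1-\alpha,1-\alpha+\epsilon]$ gives in the same way
\[
\P(\hp>\alpha,\mathcal K)\le\nu_1((-\infty,0))\le1-\alpha+\epsilon+C\epsilon.
\]
In each excluded case the corresponding inequality is trivial. \qed

\section{Proofs of Theorem~\ref{thm:valid} and Corollary~\ref{cor:nonlinear}}\label{app:valid}

Constants may now depend on $M$.

\begin{lemma}[Random samples are regular]\label{lem:random}
Under Assumption~\ref{ass:mom} the following hold.
\begin{enumerate}
\item[(i)] With probability tending to one, $\hH\succeq I/2$ and $\max_i[R\hH^{-1/2}]^*(X_i)^2\le2b_n$.
\item[(ii)] $\|[\Phi^\perp]^*\|_{L^4}\le2M\rho_n$ and $|[r-\Phi^\perp]^*|_4=O_p(\rho_n\sqrt{b_n/n})$.
\item[(iii)] The smallest $\Lambda\ge1$ for which \eqref{eq:reg} holds at $\theta_*$ is $O_p(\ell_n)$.
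\item[(iv)] For deterministic $f\in\HH$ with $\|f\|=1$ and fields $g$ with $\|g\|_{L^4}=O(1)$,
\[
\big|\E_n[g\cdot r_f]-\E[g\cdot f^\perp]\big|\le\|g\|_{L^2}/(8M^3)+o_p(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $H_{(i)}=n^{-1}\sum_{l\ne i}(R^\top R)(X_l)$. Apply (F2) to each of these $n$ matrices with $u=n^{-2}$, noting that $R^\top R\preceq\Xi$ and $k\le n/(128M^8)$. Together with Assumption~\ref{ass:mom}(c), this shows that with probability tending to one
\begin{equation}\label{eq:event}
\hH\succeq H_{(i)}\succeq I/2\quad\text{and}\quad\tr\Xi(X_i)\le b_n\qquad\text{for all }i.
\end{equation}
For any Hilbert--Schmidt operator $A$ into $\R^k$ we have $([RA]^*)^2\le\tr(A^*\Xi A)$. This proves (i). By Minkowski's inequality it also gives, for deterministic $A$,
\begin{equation}\label{eq:RA}
\|[RA]^*\|_{L^4}\le M\|A\|,\qquad\|\tr\Xi\|_{L^2}\le M^2k .
\end{equation}

(ii) Bessel's inequality gives $\|\beta\|\le\rho_n$, so the first claim follows from \eqref{eq:RA}. Work on the event \eqref{eq:event} and put
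\[
A=\hH^{-1}\E_n[R^\top\Phi^\perp],\qquad A_{(i)}=H_{(i)}^{-1}\frac1n\sum_{l\ne i}(R^\top\Phi^\perp)(X_l),
\]
with $A_{(i)}=0$ if $H_{(i)}$ is singular. Then $r=\Phi^\perp-RA$. The variable $R^\top\Phi^\perp$ is centered and has second moment at most $Ck\rho_n^2$. Also $\max_i\|(R^\top\Phi^\perp)(X_i)\|\le\sqrt{b_n}\,\kappa|\Phi^\perp|_4$. Hence $\max_i\|A_{(i)}\|=O_p(\rho_n\sqrt{b_n/n})$.

Put $z_i=[RA_{(i)}]^*(X_i)$. Since $A_{(i)}$ is independent of $X_i$, \eqref{eq:RA} gives $\E[z_i^4\mathbf 1\{\|A_{(i)}\|\le u\}]\le M^4u^4$ for every $u$. So $|z|_4=O_p(\rho_n\sqrt{b_n/n})$. The identity
\[
A-A_{(i)}=(n\hH)^{-1}R(X_i)^\top\{\Phi^\perp(X_i)-R(X_i)A_{(i)}\}
\]
shows that $[R(A-A_{(i)})]^*(X_i)\le(2b_n/n)(\|\Phi^\perp(X_i)\|+z_i)$. This proves (ii).

(iii) Apply (F3) to $\Xi\mathbf 1\{\tr\Xi\le b_n\}$ to get $\|\E_n\Xi\|_{\op}=O_p(\ell_n^2)$. With $\hH\succeq I/2$ this gives the first condition in \eqref{eq:reg}. The other two follow from (i) and (ii).

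(iv) We have $\|f^\perp\|_{L^2}\le M$ and, as in (ii), $\|[f^\perp]\|_{L^4}\le2M^2$. Put $Y=R^\top f^\perp$. This vector is centered, and its covariance has bounded operator norm by Assumption~\ref{ass:mom}(b). On \eqref{eq:event},
\[
|\E_n[g\cdot(r_f-f^\perp)]|\le|g|_2\,\|\hH^{-1/2}\E_nY\|\le\sqrt2\,|g|_2\,\|\E_nY\| .
\]
In $\|\E_nY\|^2=n^{-2}\sum_{i,l}Y(X_i)\cdot Y(X_l)$, the off-diagonal sum has second moment $O(k/n^2)$. The diagonal sum is at most $(b_n/n)|f^\perp|_2^2$. By Chebyshev's inequality, $|g|_2^2$, $|f^\perp|_2^2$ and $\E_n[g\cdot f^\perp]$ are within $o_p(1)$ of their means. It remains to note that $M\sqrt{2b_n/n}\le1/(8M^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Choose $\sigma=\sigma_n\to0$ so slowly that $\sigma^{-14}\ell_n^{12}\varepsilon_n\to0$, and put $\Lambda=\ell_n/\sigma$. The error $\eta$ in Theorem~\ref{thm:finite} then tends to zero. By Lemma~\ref{lem:random}(iii), there are compact sets $\mathcal K$ of $\Lambda$-regular samples with $\P(\mathcal K)\to1$. It remains to show that $\P(\mathcal K,\ |\Gamma(f,f)|\le\sigma)\to0$ for the field $f$ of Assumption~\ref{ass:nd}. We use a localized Cram\'er--Rao argument.

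Let $F=\chi\min\{1,(2-|\Gamma(f,f)|/\sigma)_+\}$. By Lemma~\ref{lem:der} and \eqref{eq:dchi}, $|D_fF|\le C\Lambda^8/(\kappa\sigma)\to0$. Applying \eqref{eq:ibp} to $F^2S(f)$ gives
\[
\E[F^2S(f)^2]=\E[F^2S(f)\mu(f)]+\E[F^2\Gamma(f,f)]-2\E[FS(f)D_fF].
\]
The middle term is at most $2\sigma$, and $\|F\mu(f)\|_{L^2}\to0$ by Lemma~\ref{lem:mom}. Hence $\|FS(f)\|_{L^2}\to0$.

Now put $\phi=-\A_{\theta_*}f^\perp$ and $U=\sqrt n(\E_n\phi-\E\phi)$, which is bounded in $L^2$. Applying \eqref{eq:ibp} to $FU$ gives
\[
\E[FD_fU]=-\E[UD_fF]-\E[FU(S-\mu)(f)]\to0 .
\]
On the other hand $D_fU=\E_n[\nabla\phi\cdot r_f]$ and $\|\nabla\phi\|_{L^4}\le2M^2$. By Lemma~\ref{lem:random}(iv) and Assumption~\ref{ass:nd}, $D_fU\ge1/(2M)$ with probability tending to one. Also $|D_fU|\le|\nabla\phi|_2|f|_2$, which is bounded in $L^2$. Hence $\E[FD_fU]\ge\E F/(2M)-o(1)$, and so $\E F\to0$. Since $F=1$ on $\mathcal K\cap\{|\Gamma(f,f)|\le\sigma\}$, the proof is complete.
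\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
If $\|\gamma-\gamma_0\|\le\tau_n$, Taylor's formula shows that the tangent family at $\gamma$ has $\delta\le M\tau_n^2/2$. Theorem~\ref{thm:valid} applies along every sequence of such $\gamma$, so its conclusion is uniform over them. Now condition on $\tilde\gamma$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:power}}\label{app:power}

\subsection{Proof of Theorem~\ref{thm:power}}

Put $e=s_q-s_{\theta_q}$ and $\mu(f)=-\sqrt n\,\E_n[e\cdot r_f]$. Then $S-\mu$ is the functional \eqref{eq:S} for the model with base score $s_q$, and that model has $\delta=0$. Lemmas~\ref{lem:mom} and~\ref{lem:random}(iii), applied to that model, give $\|S-\mu\|=O_p(\ell_n^3)$. Lemmas~\ref{lem:der} and~\ref{lem:random}(iii), applied to the original model, give $\|\hS\|_{\nuc}=O_p(\ell_n^6)$.

Let $f$ be a unit vector attaining $\Delta_n$. Since $\E[R^\top e]=0$, we have $\E[e\cdot f^\perp]=\Delta_n$. Lemma~\ref{lem:random}(iv) with $g=e/\Delta_n$ shows that $\|\mu\|\ge\sqrt n\Delta_n/2$ with probability tending to one. Hence $V_n\ge n\Delta_n^2/9$ with probability tending to one. By Markov's inequality, $\hp\le\|\hS\|_{\nuc}/V_n\to0$ in probability. \qed

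\subsection{Proof of Theorem~\ref{thm:oracle}}

Here $\ell_n$ is bounded. By Lemma~\ref{lem:random}(iii) we may fix $\Lambda$ and work on compact sets $\mathcal K$ of samples that satisfy \eqref{eq:reg} at $\theta_0$, with $\liminf\P(\mathcal K)$ as close to one as we wish. Constants may depend on $\Lambda$. Write $\A=\A_{\theta_0}$ and $\eta_n=|[r-\Phi^\perp]|_4$. Lemma~\ref{lem:random}(ii) gives $\eta_n\to0$ in probability. On $\mathcal N$ we have $\eta_n\le5\Lambda+|[\Phi^\perp]|_4$, which is bounded in $L^4$. Hence $\|\eta_n\mathbf 1_{\mathcal N}\|_{L^2}\to0$.

\paragraph{The statistic.} Put $U=S-S^\circ$. Then $U(f)=n^{-1/2}\bA_qv_f$, where $v_f$ has blocks $(r_f-f^\perp)(x_i)$. By \eqref{eq:ibp0},
\[
\E[\chi^2U(f)^2]=-n^{-1/2}\E\big[\chi^2\partial_{v_f}U(f)+2\chi U(f)\partial_{v_f}\chi\big].
\]
By \eqref{eq:dS}, $n^{-1/2}|\partial_vU(f)|\le C|v|_4\{N(f)+|[f^\perp]|_4\}$ on $\mathcal N$. By \eqref{eq:dchi}, $n^{-1/2}|\partial_v\chi|\le C|v|_4$. Average over Gaussian $f$ as in Lemma~\ref{lem:mom}, using the analogues of \eqref{eq:gauss} for $\Phi^\perp$ and $r-\Phi^\perp$. For $x=\|\chi U\|_{L^2}$ this gives $x^2\le C(1+x)\|\eta_n\mathbf 1_{\mathcal N}\|_{L^2}$. Thus $x\to0$.

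\paragraph{The covariance.} By Lemma~\ref{lem:random}(i), $h\le2b_n/n\to0$ with probability tending to one. Stein's identity gives $\E\A R=0$, so $\|\E_n[\A R]\hH^{-1/2}\|=O_p(\sqrt{k/n})=o_p(1)$. Take $v=u_f$ in \eqref{eq:dSformula} and use \eqref{eq:L1} and \eqref{eq:db}. Every term except $\partial_vL_0$ carries one of these two small factors. Therefore, uniformly in $f$ and $g$,
\[
\big|\Gamma(f,g)+\E_n[r_f\cdot\nabla\A r_g]\big|\le o_p(1)N(f)N(g).
\]
By \eqref{eq:trace}, the form on the left has trace norm $o_p(1)$. Replacing $r$ by $\Phi^\perp$ changes the empirical average by at most $\eta_n(|[r]|_2+|[\Phi^\perp]|_2)=o_p(1)$ in trace norm.

The form $-\E_n[f^\perp\cdot\nabla\A g^\perp]$ is an average of i.i.d.\ operators with trace norms at most $[\Phi^\perp](X_i)^2$. Its mean is $\Sigma_{\theta_0}$, by Stein's identity for the field $(\A g^\perp)f^\perp$. Chebyshev's inequality now gives
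\[
\|\hS-\Sigma_{\theta_0}\|+|\tr(\hS-\Sigma_{\theta_0})|=o_p(1).
\]
Since $\|\Sigma_{\theta_0}\|_{\op}\ge1/M$, the bounds \eqref{eq:W1} and \eqref{eq:anti} give uniform convergence of the distribution functions.

\paragraph{Comparison with the IA test.} Let $F_0$ be the continuous distribution function of $W_{\Sigma_{\theta_0}}$. As $\|S^\circ\|=O_p(1)$, we have shown that $\hp=1-F_0(\|S^\circ\|^2)+o_p(1)$. In a fixed model, \citet{huang2025} prove that $nT_n=\|S^\circ\|^2+o_p(1)$ (proof of their Theorem 2) and that the conditional distribution function of their scaled bootstrap statistic converges to $F_0$ (their Theorem 3). So the IA $p$-value has the same expansion. Convergence in probability to zero is preserved under contiguous laws. \qed

\section{Proof of Theorem~\ref{thm:torus}}\label{app:torus}

Constants here depend only on $m$. Write $t=(t_A)_A$ and $t_a=\sum_Aa_At_A$. Under the uniform law $p_0$ we have $\E t=0$, $\E[tt^\top]=I/m$ and $\E[R^\top R]=I$. Pointwise, $\dv R=-mt^\top$ and $\|\nabla^lt_A\|^2\le Cm^l$ for all $l\ge0$.

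\paragraph{The kernel.} We have $K_0(x,y)=\E\,\ee^{\ii\zeta\cdot(x-y)}$, where the $\zeta_j$ are independent and $\zeta_j$ is a sum of a Poisson$(j^{-2})$ number of random signs. The norm $\|\zeta\|$ is dominated by a Poisson variable with mean $2$. Therefore
\[
\|\nabla^l\Phi\|^2=\E\|\zeta\|^{2l}\sum_j\pi_j,\qquad\|\nabla^lg\|^2\le\E\|\zeta\|^{2l}\,\|g\|_{\HH}^2,\qquad\|\nabla^l\dv\Phi\|^2\le\E\|\zeta\|^{2l+2}
\]
at every point, and these moments are bounded for $l\le3$. Let $f(x)=(\sin2x_1,0,\dots,0)$. The probability that $\zeta=(2,0,\dots,0)$ is at least $\ee^{-2}/8$, so $f\in\HH$ and $\|f\|_{\HH}\le C$. Under $p_0$ we have $\E[R^\top f]=0$ and $\|f\|_{L^2}^2=1/2$.

\paragraph{Part (a).} Let $q=p_\theta$ with $\sum_A|\theta_A|\le1$, and take $\theta_*=\theta$. Then $q/p_0$ is bounded above and below, and $\|\nabla^ls_\theta\|\le C$ for $l\le2$. So the $L^p$ norms, the brackets and the matrix $\E[R^\top R]$ are comparable to their versions at $\theta=0$. It suffices to check Assumption~\ref{ass:mom} at $\theta=0$.

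The kernel bounds give Assumption~\ref{ass:mom}(a) with $\rho_n^2=C\sum_j\pi_j$. Taylor's series and the Cauchy--Schwarz inequality give
\[
[Ra]^*(x)^2\le C\sum_{j=0}^4\sum_{l\ge0}\frac{\|\nabla^{j+l}t_a(x)\|^2}{l!}=:a^\top\Xi(x)a,
\]
and $\tr\Xi\le Ck$. Shift each coordinate by $0$ or by half a period, independently and with equal probabilities. This preserves $p_0$ and multiplies $\nabla^lt_A$ by a product of $m$ random signs indexed by $A$. By (F4), $\|\nabla^lt_a\|_{L^4}^2\le Cm^l\|a\|^2$. Summing over $j$ and $l$ proves Assumption~\ref{ass:mom}(b). Part (c) holds with $b_n=Ck$ if $c_m$ is small enough.

For Assumption~\ref{ass:nd}, write $f=\nabla\phi$ with $\phi=-\frac12\cos2x_1$. Under $q$, Stein's identity gives
\[
\|f^\perp\|_{L^2}^2=\E[f^\perp\cdot\nabla\phi]=-\E[\phi\,\A_\theta f^\perp]\le\|\A_\theta f^\perp\|_{L^2}.
\]
The left side is bounded below, because $f$ is orthogonal to the columns of $R$ under $p_0$ and $q/p_0$ is bounded below. So Assumption~\ref{ass:nd} holds for $f/\|f\|_{\HH}$. Theorem~\ref{thm:valid} now applies along every sequence of such $\theta$, which proves (a).

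\paragraph{Part (b): the observed statistic.} Let $q=p_0$. By (F3) and $k\log k=o(n)$, we have $\|\hH-I\|_{\op}=o_p(1)$ and $\|\E_n[tt^\top]\|_{\op}=O_p(1)$. The estimator is $\hat\theta=m\hH^{-1}\E_nt$.

Put $Y=R^\top f$. Each of $Y$ and $t$ has centered, bounded and uncorrelated coordinates. So $\|\E_nY\|$, $\|\E_nt\|$ and $\|\hat\theta\|$ are $O_p(\sqrt{k/n})$, and
\[
\E_n\A_{\hat\theta}f=\E_n\dv f+\E_nY\cdot\hat\theta=O_p(n^{-1/2})+m\,\E_nY\cdot\E_nt+o_p(k/n).
\]
In the double sum $\E_nY\cdot\E_nt$, the off-diagonal part is $O_p(\sqrt k/n)$. Since $|Y\cdot t|\le Ck$, the diagonal part is $n^{-1}\E[Y\cdot t]+O_p(kn^{-3/2})$. Integration by parts gives
\[
\E[Y\cdot t]=\tfrac12\sum_A\E[\sin(2x_1)\,\partial_1(t_A^2)]=-\sum_A\E[\cos(2x_1)\,t_A^2]=-\frac k{2m}.
\]
As $k\gg\sqrt n$, it follows that $\E_n\A_{\hat\theta}f=-(1+o_p(1))k/(2n)$. Thus $nT_n\ge k^2/(Cn)$ with probability tending to one.

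\paragraph{Part (b): the critical value.} By \eqref{eq:IA}, the conditional mean of $n$ times the IA bootstrap statistic is at most $|\A_{\hat\theta}r|_2^2$. By Markov's inequality, it suffices to show that $|\A_{\hat\theta}r|_2=o_p(k/\sqrt n)$.

We have $\beta=-\E[t\dv\Phi]$, so $\|\beta\|\le C$ by Bessel's inequality. Since $\|\Phi\|_{\op}\le1$, we also have $\|R^\top\Phi\|^2\le Ck$. Hence $\|\E_n[R^\top\Phi]-\beta\|=o_p(1)$ and $\|\hat\beta-\beta\|=o_p(1)$. Now decompose
\[
\A_{\hat\theta}r=\dv\Phi+mt^\top\hat\beta+(R\hat\theta)^\top\Phi-(R\hat\theta)^\top R\beta-(R\hat\theta)^\top R(\hat\beta-\beta).
\]
In the norm $|\cdot|_2$, the first three terms are $O_p(1)$. By \eqref{eq:array} and \eqref{eq:RA}, the fourth is at most
\[
|R\hat\theta|_2\,\kappa|R\beta|_4=O_p\big((k/\sqrt n)^{1/2}\big).
\]
The fifth is at most $C\sqrt k\,\|\hat\theta\|\,|R(\hat\beta-\beta)|_2=o_p(k/\sqrt n)$. Since $k/\sqrt n\to\infty$, all five terms are $o_p(k/\sqrt n)$. \qed

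\end{document}
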